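# On Spurious Local Maxima in the Estimation of Marginal Exponential Choice Models

Claude

*Autonomous unpublished manuscript*

The marginal exponential model (MEM) of Mishra et al. (2014) extends multinomial logit by giving each alternative its own scale. With linear utilities, its log likelihood is concave in the partworths, but not jointly in the partworths and scales. For a correctly specified model, we determine exactly which convex sets of scale vectors rule out spurious local maxima of the expected log likelihood in every design. The criterion is a system of triangle inequalities, and it yields a sharp threshold. If the largest scale is at most 9 times the smallest, in both the true and the fitted model, then every stationary point is a global maximum. With any larger bound and three or more alternatives, some identified design has a strict local maximum that is not global. The threshold rises to $9+4\sqrt5$ when the order of the scales is known. No bound is needed when the alternatives form two known groups with one scale each. For bounds below 9 and choice probabilities bounded away from zero, every stationary point of the sample log likelihood predicts at the parametric rate, up to logarithmic factors.

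*Keywords*: discrete choice; marginal distribution model; scale heterogeneity; maximum likelihood; nonconvex optimization

## 1. Introduction

Consumers evaluate some alternatives less consistently than others. In the utility specification $\tilde U_k=V_k+\tilde\epsilon_k$, this calls for error terms whose scale depends on the alternative $k$. The heteroskedastic extreme value model of Bhat (1995) has this feature but requires numerical integration. Mishra et al. (2014) obtained a simpler model, MEM, by using exponential marginals with unequal scales in the marginal distribution model (MDM) of Natarajan et al. (2009).

For fixed scales and linear utilities, Mishra et al. show that maximum likelihood estimation under MEM is a convex problem. This parallels the results of McFadden (1974) for multinomial logit (MNL) and of Daganzo and Kusnic (1993) for nested logit. Convexity is lost when the scales are also estimated. Mishra et al. confine the scales to a set $\mathscr C$, for identification and to limit overfitting, and apply a local solver. They find that it recovers the parameters well in simulations. This observation raises a question: *for which sets $\mathscr C$ can a local solver be trusted?*

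To our knowledge, later work has not addressed this question. For nested logit, Pham et al. (2025) alternate between scale updates and a conic program, and Pham and Mai (2026) pursue global optimization. Lin et al. (2026) estimate utilities jointly with a perturbation function. Their consistency result requires a global solution, whereas their algorithm guarantees stationarity. The uniqueness results of Sablica et al. (2026) hold the error distribution fixed. There are also reasons for caution. Local search often fails for heteroskedastic probit (Freeman et al. 2015), and finding the best-fitting nonparametric MDM is NP-hard (Ruan et al. 2022).

We study the slope of the likelihood in the direction of the true parameters. This device is familiar in nonconvex statistics (Hardt et al. 2018, Mei et al. 2018). Under MEM the slope can have either sign, and our main contribution is to find exactly when it is always positive. The paper is organized as follows.

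In §2, we describe the model and reduce identification to a rank condition.

In §3, we consider the expected log likelihood of a correctly specified model. For every pair of true and candidate scale vectors, we prove a dichotomy. If a linear system in three variables has a nonzero solution, no design has a spurious stationary point at the candidate scales. Otherwise some design has a spurious strict local maximum there. For three or more alternatives, this gives the sharp bound 9 on the ratio of the scales.

In §4, we transfer these results to sampled choices, under compactness or boundedness conditions. In §5, we apply them to the specifications used by Mishra et al.

## 2. Choice Prediction Under MEM

### 2.1. The Model

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, and let $\Delta$ be the set of strictly positive probability vectors on $\mathcal K$. We write $\circ$ for the componentwise product and $\mathbf 1$ for the vector of ones. Logarithms of vectors are componentwise.

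Under MEM, error $k$ has marginal distribution $1-e^{-\alpha_k\epsilon}$, and the choice probabilities are $P_k=e^{\alpha_k(V_k-\lambda)}$. Here $\lambda$ is the unique number that makes them sum to one. We call $\sigma_k=1/\alpha_k$ the *scale* of alternative $k$. Then $P$ is the unique element of $\Delta$ such that, for some $\lambda$,

$$V=\sigma\circ\ln P+\lambda\mathbf 1. \tag{1}$$

Equal scales give MNL. By the implicit function theorem, $P$ is smooth in $(V,\sigma)$. Differentiate (1) in a direction $(\dot V,\dot\sigma)$ and use $\sum_k\dot P_k=0$. This gives

$$\frac{\dot P_k}{P_k}=\alpha_k(v_k-\bar v),\qquad v=\dot V-\dot\sigma\circ\ln P,\qquad \dot\lambda=\bar v:=\frac{\sum_l\alpha_lP_lv_l}{\sum_l\alpha_lP_l}. \tag{2}$$

Multiplying $V$ and $\sigma$ by the same positive number leaves $P$ unchanged. In estimation we therefore normalize $\sigma_K=1$.

### 2.2. Designs and Identification

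A *design* consists of finitely many choice tasks $i=1,\dots,I$. Task $i$ has a $K\times M$ attribute matrix $X_i$ and a weight $\pi_i>0$, and the weights sum to one. The parameter is $\omega=(\beta,\sigma)$, and $P_i(\omega)$ is given by (1) with $V=X_i\beta$. Alternative specific constants may be included among the attributes.

Suppose that choices are generated by $\omega^*=(\beta^*,\sigma^*)$, and write $P_i^*=P_i(\omega^*)$. The expected log likelihood is

$$L(\omega)=\sum_i\pi_i\sum_kP^*_{ik}\ln P_{ik}(\omega).$$

Its global maximizers are the parameters with $P_i(\omega)=P_i^*$ for all $i$. We call $\omega^*$ *identified* if it is the only one.

**Proposition 1.** *The following are equivalent:*

(i) *$\omega^*$ is identified.*

(ii) *The only $(\dot\beta,\dot\sigma)$ with $\dot\sigma_K=0$ and $X_i\dot\beta-\dot\sigma\circ\ln P_i^*\in\mathbb R\mathbf 1$ for all $i$ is zero.*

(iii) *$\nabla^2L(\omega^*)$ is negative definite.*

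*If $\beta^*\ne0$, these conditions hold for almost all attribute matrices when $(I-1)(K-1)\ge M$, and for none otherwise.*

**Proof.** See the appendix.

The proof uses the linearity of (1) in $(V,\sigma)$ for given $P$. Galichon and Salanié (2022) use the same kind of linearity to estimate heteroskedastic matching models.

## 3. Joint Estimation Under MEM

A point $\omega$ of a convex set $\Omega$ is *stationary* if $\nabla L(\omega)'(\tilde\omega-\omega)\le0$ for all $\tilde\omega\in\Omega$. Every local maximum is stationary, including those on the boundary. A stationary point is *spurious* if $L(\omega)<L(\omega^*)$. First-order conditions are preserved by smooth changes of coordinates. Our results therefore apply to a solver that works with $\alpha$, or with the normalization $\sum_k\alpha_k=K$.

### 3.1. The Slope Toward the True Parameters

Fix a task with candidate probabilities $P$ and true probabilities $P^*$. Put

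$$r_k=\frac{P_k^*}{P_k},\qquad u_k=\sigma_k^*\ln r_k,\qquad w_k=\alpha_kP_k,\qquad m=\frac{\sum_kw_kr_k}{\sum_kw_k}.$$

In the direction $\omega^*-\omega$, equation (1) shows that the vector $v$ in (2) equals $u+(\lambda^*-\lambda)\mathbf 1$. Hence

$$\phi_k:=\nabla\ln P_k(\omega)'(\omega^*-\omega)=\alpha_k(u_k-\bar u). \tag{3}$$

The expectation of $\phi_k$ under $P^*$ is

$$D(P,P^*)=\sum_kw_k\sigma_k^*(r_k-m)\ln r_k, \tag{4}$$

and so

$$\nabla L(\omega)'(\omega^*-\omega)=\sum_i\pi_iD(P_i,P_i^*). \tag{5}$$

The attributes and partworths enter (4) only through $P$ and $P^*$. The $k$th term is negative when $r_k$ lies strictly between $1$ and $m$. To control such terms we have two identities:

$$\sum_kw_k(r_k-m)=0,\qquad\sum_kw_k\sigma_k(r_k-1)=0. \tag{6}$$

### 3.2. A Triangle Criterion

**Definition 1.** Positive vectors $\sigma$ and $\sigma^*$ are *compatible* if there are $a,b,c\ge0$, not all zero, such that for every $k$ the numbers

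$$a,\qquad b\sqrt{\sigma_k},\qquad c\sqrt{\sigma_k^*}$$

are the sides of a possibly degenerate triangle. That is, each is at most the sum of the other two.

This is a linear system in $(a,b,c)$. Compatibility is symmetric, and it is unaffected by rescaling either vector.

**Theorem 1.** *If $\sigma$ and $\sigma^*$ are compatible, then $D(P,P^*)>0$ for all distinct $P,P^*\in\Delta$. If they are not, then $D(P,P^*)<0$ for some $P,P^*\in\Delta$.*

The proof uses two lemmas. The first describes the situation when $P$ is close to $P^*$. The second shows that distant pairs impose no further restriction.

**Lemma 1.** *The polynomial $q(x)=A(1-x)+Bx+Cx(x-1)$ is nonnegative on $\mathbb R$ if and only if $A,B,C\ge0$ and $\sqrt A,\sqrt B,\sqrt C$ are the sides of a possibly degenerate triangle.*

**Proof.** We have $q(x)=Cx^2+(B-A-C)x+A$. This is nonnegative if and only if $A,C\ge0$ and $|B-A-C|\le2\sqrt{AC}$. The last condition reads $(\sqrt A-\sqrt C)^2\le B\le(\sqrt A+\sqrt C)^2$. □

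**Lemma 2.** *Let $A,B,C$ satisfy the conditions of Lemma 1, and let $r,m>0$ with $m\ne1$. Then*

$$C(r-m)\ln r-A(r-m)\ln m+B(m-1)(r-1)\ge0. \tag{7}$$

*The inequality is strict if $B>0$ and $r\neq1$.*

**Proof.** Put $\mu=\ln m$ and $x=(\ln r)/\mu$, and define

$$S=\int_0^1r^tm^{1-t}\,dt,\qquad T=\int_0^1r^t\,dt\int_0^1m^{1-t}\,dt.$$

Integration gives $r-m=\mu(x-1)S$ and $(m-1)(r-1)=\mu^2xT$. The left side of (7) is therefore

$$\mu^2\big[S\,q(x)+Bx(T-S)\big].$$

The first term is nonnegative by Lemma 1. For the second, use Chebyshev's identity

$$S-T=\frac12\int_0^1\!\!\int_0^1(r^t-r^s)(m^{1-t}-m^{1-s})\,ds\,dt.$$

If $x>0$, then $r^t$ and $m^{1-t}$ are strictly monotone in opposite directions, so $S<T$. If $x<0$, they are strictly monotone in the same direction, so $S>T$. Thus $x(T-S)>0$ whenever $r\ne1$, and it is zero when $r=1$. □

**Proof of Theorem 1.** Suppose that $(a,b,c)$ satisfies Definition 1 and that $P\ne P^*$. If $m=1$, every term of (4) is nonnegative and at least one is positive.

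Now let $m\neq1$. Then $\sigma$ is not constant, by (6). It follows that $c>0$, because $c=0$ would force $b\sqrt{\sigma_k}=a>0$ for all $k$. If $b=0$, then $\sigma^*$ is constant, and (6) gives

$$D=\sigma_1^*\sum_kw_k(r_k-m)(\ln r_k-\ln m)>0.$$

If $b>0$, apply (7) with $(A,B,C)=(a^2,b^2\sigma_k,c^2\sigma_k^*)$ and $r=r_k$. Multiply by $w_k$ and sum over $k$. The second and third terms vanish by (6), leaving $c^2D>0$.

For the converse, define the vectors

$$\gamma_k(x)=\big(1-x,\ \sigma_kx,\ \sigma_k^*x(x-1)\big),\qquad k\in\mathcal K,\ x\in\mathbb R.$$

By Lemma 1, incompatibility means that no nonzero vector has a nonnegative inner product with all of them. The convex cone they generate is then all of $\mathbb R^3$. In particular, it contains $(0,0,-1)-\sum_k\gamma_k(0)$. So $(0,0,-1)$ is a finite nonnegative combination of these vectors in which each index $k$ has total weight $w_k>0$.

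Let $x_k$ be the weighted mean of the arguments used with index $k$. By convexity of $x(x-1)$,

$$\sum_kw_k(1-x_k)=0,\qquad\sum_kw_k\sigma_kx_k=0,\qquad\sum_kw_k\sigma_k^*x_k(x_k-1)<0.$$

Rescale $w$ so that the numbers $P_k=\sigma_kw_k$ sum to one, and set $P_k^*=P_k(1+tx_k)$. For small $t>0$ we have $P^*\in\Delta$, $m=1+t$, and

$$D=t^2\sum_kw_k\sigma_k^*x_k(x_k-1)+O(t^3)<0.\qquad\square$$

As an illustration, take $\sigma=(15,1,1)$, $\sigma^*=(1,15,1)$, $P=(5,6,3)/14$ and $P^*=(5,14,9)/28$. Then $m=5/4$ and

$$14D=\tfrac14\ln2-\tfrac{15}2\ln\tfrac76+\tfrac34\ln\tfrac32\approx-0.68.$$

The candidate attributes the noise to the wrong alternative, and a small step toward the truth makes its fit worse.

### 3.3. Spurious Local Maxima

A negative slope in one direction does not by itself trap a solver, because other directions may lead upward. The next theorem shows that a design can close off all directions at once.

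**Theorem 2.** *Fix normalized scale vectors $\sigma$ and $\sigma^*$.*

(a) *Suppose that they are compatible. In every design, and for all $\beta$ and $\beta^*$, the point $\omega=(\beta,\sigma)$ either maximizes $L$ globally or satisfies $\nabla L(\omega)'(\omega^*-\omega)>0$.*

(b) *Suppose that they are incompatible. Then there is a design with two attributes in which $\omega^*=((1,0),\sigma^*)$ is identified, while $L$ has zero gradient and negative definite Hessian at $\omega^\circ=((0,1),\sigma)$. This remains true if alternative specific constants, equal to zero at both points, are also estimated.*

**Proof.** Part (a) follows from (5) and Theorem 1. For part (b), see the appendix.

### 3.4. Sharp Bounds on Scale Heterogeneity

Let $\mathscr C$ be a convex set of normalized scale vectors. We call it *safe* if, for every design, every $\beta^*$ and every $\sigma^*\in\mathscr C$, the function $L$ has no spurious stationary point on $\mathbb R^M\times\mathscr C$.

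By Theorem 2, *$\mathscr C$ is safe if and only if its members are pairwise compatible.* On a safe set, $L$ is nondecreasing along every segment that ends at $\omega^*$. On an unsafe set, some design has a spurious strict local maximum.

Write $\kappa(\sigma)=\max_k\sigma_k/\min_k\sigma_k$, and let $\mathscr C_\kappa$ be the set of normalized vectors with $\kappa(\sigma)\le\kappa$.

**Theorem 3.**

(a) *For $K\ge3$, the set $\mathscr C_\kappa$ is safe if and only if $\kappa\le9$. More generally, every member of $\mathscr C_\kappa$ is compatible with every member of $\mathscr C_{\kappa^*}$ if and only if*
$$(\sqrt\kappa-1)(\sqrt{\kappa^*}-1)\le4.$$

(b) *For $K\ge3$, the set $\{\sigma\in\mathscr C_\kappa:\sigma_1\ge\dots\ge\sigma_K\}$ is safe if and only if $\kappa\le9+4\sqrt5$.*

(c) *For $K\ge2$ and any fixed partition of $\mathcal K$ into two groups, the set of all normalized scale vectors that are constant on each group is safe.*

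**Proof.** Rescale $\sigma$ and $\sigma^*$ so that each has smallest entry one. Put $y_k=\sqrt{\sigma_k}$ and $z_k=\sqrt{\sigma_k^*}$, and consider the condition

$$(z_k-1)(y_l-1)\le(y_k+1)(z_l+1)\qquad\text{for all }k,l. \tag{8}$$

Condition (8) implies compatibility. Take $c=1$, $b=\max_k(z_k-1)/(y_k+1)$ and $a=b+1$. Then $a\le by_k+z_k$ and $z_k\le a+by_k$ hold by construction, and $by_l\le a+z_l$ follows from (8).

If $y_K=z_K=1$, compatibility also implies (8). The triangle for alternative $K$ gives $a\le b+c$. The other triangle inequalities then give

$$c(z_k-1)\le b(y_k+1),\qquad b(y_l-1)\le c(z_l+1).$$

If $bc>0$, multiplying these yields (8). Otherwise exactly one of $b,c$ is zero, and the left side of (8) vanishes.

(a) The left side of (8) is at most $(\sqrt\kappa-1)(\sqrt{\kappa^*}-1)$, and the right side is at least 4. Both bounds are attained at $k=2$, $l=1$ by $\sigma=(\kappa,1,\dots,1)$ and $\sigma^*=(1,\kappa^*,1,\dots,1)$. For this pair $y_K=z_K=1$. When $\kappa=\kappa^*$, the condition becomes $\kappa\le9$.

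(b) Let $Y=\sqrt\kappa$. The common order implies that $z_k\le z_l$ or $y_l\le y_k$. In either case the ratio of the left side of (8) to the right side is at most

$$\frac{Y-1}{Y+1}\cdot\frac{Y-1}{2}.$$

This bound is attained at $k=2$, $l=1$ by $\sigma=(\kappa,1,\dots,1)$ and $\sigma^*=(\kappa,\kappa,1,\dots,1)$. It is at most one exactly when $Y\le2+\sqrt5$.

(c) The system $a+by_k+cz_k=0$, $k\in\mathcal K$, has at most two distinct equations. It therefore has a nonzero real solution. The absolute values of three numbers with zero sum form a degenerate triangle, so $(|a|,|b|,|c|)$ satisfies Definition 1. □

## 4. Estimation from Sampled Choices

Let $L_n$ be the average log likelihood of $n$ observed choices. We first show that both sides of the dichotomy persist in large samples. The argument follows the approach of Mei et al. (2018).

**Theorem 4.** *Fix a design. Draw observations independently, choosing task $i$ with probability $\pi_i$ and then an alternative according to $P_i^*$.*

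(a) *Let $\omega^*$ be identified. Let $\Omega$ be a compact convex set containing $\omega^*$, all of whose scale vectors are compatible with $\sigma^*$. Almost surely, for all large $n$, the maximum likelihood estimator on $\Omega$ is the only stationary point of $L_n$ on $\Omega$.*

(b) *In the designs of Theorem 2(b), almost surely, for all large $n$, $L_n$ has a strict local maximum that is not global. These local maxima converge to $\omega^\circ$.*

**Proof.** The function $L_n$ is a linear combination of the finitely many functions $\ln P_{ik}$. Its coefficients converge almost surely to those of $L$. Hence $L_n$ and its first two derivatives converge uniformly on compact sets.

For (a), Proposition 1 gives an open ball $U$ around $\omega^*$ on whose closure $\nabla^2L$ is negative definite. On the compact set $\Omega\setminus U$, Theorem 2(a) bounds $\nabla L(\omega)'(\omega^*-\omega)$ below by a positive constant. Both properties pass to $L_n$ for large $n$. All stationary points then lie in $\Omega\cap U$, where $L_n$ is strictly concave. So there is at most one, and the global maximizer is one.

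Part (b) follows from the implicit function theorem at $\omega^\circ$ and from $L(\omega^\circ)<L(\omega^*)$. □

The next result holds at every sample size. It requires neither identification nor correct specification, and every task may be different. We measure prediction error by the symmetrized Kullback–Leibler divergence

$$J(P,P^*)=\sum_k(P_k^*-P_k)\ln(P_k^*/P_k).$$

**Theorem 5.** *Consider $n$ fixed tasks with one independent choice each, drawn from arbitrary distributions $Q_i$. Let $\Omega\subseteq\mathbb R^M\times\mathscr C_\kappa$ be convex. Assume that either $\kappa<9$, or the scales in $\Omega$ are constant on each of two fixed groups. Assume also that $P_{ik}(\omega)\ge e^{-\Lambda}$ for all $i,k$ and $\omega\in\Omega$, where $\Lambda\ge1$.*

*Fix $\delta\in(0,1)$ and any $\omega^*\in\Omega$, and put*

$$h^2=\frac1n\sum_{i,k}\big(\sqrt{Q_{ik}}-\sqrt{P_{ik}^*}\big)^2.$$

*With probability at least $1-\delta$, every stationary point $\hat\omega$ of $L_n$ on $\Omega$ satisfies*

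$$\frac1n\sum_iJ\big(P_i(\hat\omega),P_i^*\big)\le C_\kappa\Lambda\left(h^2+\frac{(M+K-1)\ln(2n\Lambda)+\ln(1/\delta)}{n}\right),$$

*where $C_\kappa$ depends only on $\kappa$.*

**Proof.** See the appendix.

If $\omega^*$ generates the data, then $h=0$. Up to logarithmic factors, the error is then at most a constant times the number of parameters divided by $n$, whichever stationary point the solver returns.

## 5. Implications for Practice

*Products and an outside option.* For their automobile data, Mishra et al. give one scale to the three product options and another to the no-choice option (their formulation (27)). In our coordinates, their constraints become $\sigma_1=\sigma_2=\sigma_3\in[1/13,37]$. This set is safe by Theorem 3(c), although it permits ratios far above 9.

*One scale per alternative.* Their simulations use $\alpha_4=1$ and draw $\alpha_1,\alpha_2,\alpha_3$ from $[0.04,2]$. This range contains the incompatible scale vectors $(15,1,1,1)$ and $(1,15,1,1)$. Thus no guarantee covering all designs is possible on this range. Our counterexamples use specially chosen attributes, and they do not show that the randomly drawn designs in that study have spurious maxima.

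*Choosing the constraint set.* A modeler who believes that the scales differ by a factor of at most 9 can add the linear constraints $\alpha_k\le9\alpha_l$ and obtain a safe set. If the order of the scales is known and imposed, the factor can be raised to about 17.9.

## 6. Conclusion

For a correctly specified MEM with linear utilities, a triangle condition on the true and candidate scales decides whether some design can trap a local solver. The resulting threshold of 9 is the same for every number of alternatives from three upward. Two attributes suffice to show that it is sharp.

Two questions remain open. The first is how often spurious maxima occur above the threshold when attributes are drawn at random. The second concerns the consumer-level model α-HetMEM of Mishra et al. Its penalty term and its separate normalization for each consumer are not covered by our results.

## Appendix

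### Proof of Proposition 1

By (1), $P_i(\omega)=P_i^*$ if and only if $X_i\beta-\sigma\circ\ln P_i^*\in\mathbb R\mathbf 1$. This condition is linear in $\omega$, and positivity of $\sigma$ is an open condition. Hence (i) and (ii) are equivalent. By (2) and the information identity,

$$-\dot\omega'\nabla^2L(\omega^*)\dot\omega=\sum_i\pi_i\sum_kP_{ik}^*(\alpha_k^*)^2(v_{ik}-\bar v_i)^2,\qquad v_i=X_i\dot\beta-\dot\sigma\circ\ln P_i^*. \tag{9}$$

Hence (ii) and (iii) are equivalent.

The system in (ii) has $I(K-1)$ equations in $M+K-1$ unknowns, so $(I-1)(K-1)\ge M$ is necessary. Suppose that this inequality holds. Then $I\ge2$.

After a linear change of attributes, assume that $\beta^*=(1,0,\dots,0)$. The unknowns $(\dot\beta_1,\dot\sigma)$ then enter the system through $g\circ\ln P_i^*$, where $g=\dot\beta_1\sigma^*-\dot\sigma$. This change of variables is invertible.

For almost all values of the first attribute, $P_1^*\neq P_2^*$. Suppose that some $g\ne0$ made both $g\circ\ln P_1^*$ and $g\circ\ln P_2^*$ constant vectors. Then $P_{2k}^*=(P_{1k}^*)^t$ for some $t$ and all $k$. Summing over $k$ forces $t=1$, a contradiction. The $K$ columns of the system that correspond to $g$ are therefore independent. The other $M-1$ columns vary freely with the other attributes, so the system has full column rank almost everywhere. □

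### Proof of Theorem 2(b)

We include the constants, since the result without them follows by restriction. Write the parameter as $\omega=(\xi,\beta_1,\beta_2,s)$. Here $\xi$ is the vector of constants, with $\xi_K=0$, and $s$ is the scale vector, with $s_K=1$. Let

$$\omega^*=(0,1,0,\sigma^*),\qquad\omega^\circ=(0,0,1,\sigma),\qquad d=\omega^*-\omega^\circ.$$

For $P,P^*\in\Delta$, let $[P,P^*]$ denote the task with utilities

$$V=\xi+\beta_1\,\sigma^*\circ\ln P^*+\beta_2\,\sigma\circ\ln P.$$

By (1), its probabilities are $P^*$ at $\omega^*$ and $P$ at $\omega^\circ$. Its *loss* is $F(\omega)=\sum_kP_k^*\ln(P_k^*/P_k(\omega))\ge0$. Maximizing $L$ is the same as minimizing the weighted sum of the losses, and the weights can be normalized at the end.

Put $f(t)=F(\omega^\circ+td)$. Then $f'(0)=-D(P,P^*)$, and we write $E=f''(0)$. By (2), the derivative of $-F$ at $\omega^\circ$ in a general direction is

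$$\rho'(\dot\xi+g\circ\ln P)+\dot\beta_1D, \tag{10}$$

where

$$\rho=\alpha\circ(P^*-mP),\qquad g=\dot\beta_1\sigma^*+\dot\beta_2\sigma-\dot s.$$

For fixed $P$, the map from $P^*-P$ to $\rho$ is linear and sends $\mathbf 1^\perp$ into itself. Any vector in its kernel is both a multiple of $P$ and orthogonal to $\mathbf 1$. The map is therefore a bijection of $\mathbf 1^\perp$.

*Step 1. Two tasks that create a local minimum of the loss along $d$.* By Theorem 1, choose a first task with $D_1<0$. Let $E_1$ be its value of $E$.

For the second task, fix any $P\in\Delta$. Let $P_1^*=e^{-N}$ and $P_k^*=(1-e^{-N})/(K-1)$ for $k\ge2$. As $N\to\infty$, the direction $d$ changes the utilities at rate $-N\sigma_1^*\mathbf e_1+O(1)$, where $\mathbf e_1$ is the first unit vector. It changes the scales at the fixed rate $\sigma^*-\sigma$. Define

$$G(z)=-\frac1{K-1}\sum_{k\ge2}\ln P_k(\sigma\circ\ln P+z\mathbf e_1,\ \sigma).$$

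The chain rule gives

$$D_2=N\sigma_1^*G'(0)+O(1),\qquad E_2=(N\sigma_1^*)^2G''(0)+O(N).$$

By (1), $G$ is a constant plus a positive multiple of $\lambda(z)$. By (2),

$$\lambda'(z)=\frac{\alpha_1P_1}{\sum_k\alpha_kP_k}\in(0,1).$$

Also by (2), $P_1$ has a positive derivative in $z$ and every other $P_k$ has a negative derivative. Hence $\lambda''>0$. It follows that $D_2>0$ for large $N$ and that $E_2/D_2\to\infty$. Fix $N$ so that

$$\tau_0:=-D_1/D_2>0,\qquad E_1+\tau_0E_2>0. \tag{11}$$

*Step 2. Tasks that control the other directions.* Suppose that $\dot\xi_K=0$ and that $\dot\xi+g\circ\ln p\in\mathbb R\mathbf 1$ for every $p\in\Delta$. Letting $p_k$ alone tend to zero shows that $g_k=0$. Thus $g=0$, and then $\dot\xi=0$. By finite dimensionality, finitely many vectors $p^j\in\Delta$ already force this conclusion.

Hence the linear map that sends $(\dot\xi,g)$ to the vectors $\dot\xi+g\circ\ln p^j$, taken modulo $\mathbf 1$, is injective. Its transpose is onto. So every linear functional of $(\dot\xi,g)$ has the form

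$$\sum_j(\rho^j)'(\dot\xi+g\circ\ln p^j),\qquad\rho^j\in\mathbf 1^\perp. \tag{12}$$

Give the two tasks of Step 1 the weights $\eta$ and $\eta\tau$. Add the auxiliary tasks

$$\big[\,p^j,\ p^j+\eta(\zeta_1^j+\tau\zeta_2^j)\,\big],$$

each with weight one. By (12) and the bijection noted after (10), we can choose $\zeta_1^j,\zeta_2^j\in\mathbf 1^\perp$ so that the first terms of (10) have weighted sum zero. This holds for all small $\eta$ and all $\tau$ near $\tau_0$.

*Step 3. The gradient.* For an auxiliary task, $f$ is a smooth nonnegative function of $(t,\eta,\tau)$ near $(0,0,\tau_0)$, with $\eta$ of either sign. When $\eta=0$, the utilities along the line $\omega^\circ+td$ equal $s\circ\ln p^j$, so $f$ vanishes identically. Since $\eta=0$ is then a minimum, $\partial f/\partial\eta$ vanishes there too. Thus $f$ is $\eta^2$ times a smooth function, and so are the task's values of $D$ and $E$.

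The weighted sum of $D$ over all tasks is therefore

$$\eta\big(D_1+\tau D_2+\eta R(\eta,\tau)\big)$$

with $R$ smooth. By the implicit function theorem, it vanishes for some $\tau=\tau_0+O(\eta)$. With this choice, (10) shows that the total loss has zero gradient at $\omega^\circ$.

*Step 4. The Hessian.* The Hessian of the total loss at $\omega^\circ$ is $H_\eta=H_0+O(\eta)$, where $H_0$ is the information matrix of the tasks $[p^j,p^j]$. As in (9), $H_0$ is positive semidefinite. By Step 2, its kernel consists of the directions with $\dot\xi=0$ and $g=0$.

Since $\dot s_K=0$ and $\sigma_K=\sigma_K^*=1$, the equation $g=0$ gives $\dot\beta_2=-\dot\beta_1$ and $\dot s=\dot\beta_1(\sigma^*-\sigma)$. So the kernel is exactly $\mathbb Rd$. Moreover,

$$d'H_\eta d=\eta(E_1+\tau_0E_2)+O(\eta^2).$$

For small $\eta$, the block of $H_\eta$ on $d^\perp$ is uniformly positive definite, and the off-diagonal block is $O(\eta)$. The Schur complement is thus $\eta(E_1+\tau_0E_2)+O(\eta^2)$. By (11), $H_\eta$ is positive definite for small $\eta>0$.

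*Step 5. Identification.* Consider the system in Proposition 1(ii), which does not involve the weights. At $\eta=0$, the auxiliary tasks confine its solutions to $\mathbb Rd$. For the direction $d$, the first task gives the vector $\sigma\circ(\ln P^*-\ln P)$. This vector has entries of both signs, so it is not a multiple of $\mathbf 1$. The system therefore has full column rank at $\eta=0$, and hence for all small $\eta$. □

### Proof of Theorem 5

Throughout, $c_0$ and $C$ are positive constants that depend only on $\kappa$, and $C$ may change from line to line. All scales lie in $[1/\kappa,\kappa]$. In Steps 1 and 2 we omit the task index.

*Step 1. A lower bound on the slope.* For fixed $P$, $P^*$ and $\sigma$, expression (4) is linear in $\sigma^*$. Write $\sigma^*=\theta\mathbf 1+\tilde\sigma$, with $\theta$ chosen as follows.

- If $\kappa<9$, take $\theta=(1-\kappa/9)\min_k\sigma_k^*$. Then $\tilde\sigma$ is positive and $\kappa(\tilde\sigma)\le9$.
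- In the case of two groups, take $\theta=\frac12\min_k\sigma_k^*$. Then $\tilde\sigma$ is positive and constant on each group.

In both cases $\tilde\sigma$ is compatible with $\sigma$, by Theorem 3. By Theorem 1, its contribution to (4) is nonnegative. Hence

$$D\ge\theta\sum_kw_k(r_k-m)\ln r_k=\frac{\theta}{2\sum_kw_k}\sum_{k,l}w_kw_l(r_k-r_l)(\ln r_k-\ln r_l).$$

Each term of the double sum is nonnegative, and with $P$ in place of $w$ the double sum equals $2J$. Since $P_k/\kappa\le w_k\le\kappa P_k$, we obtain

$$D\ge c_0J. \tag{13}$$

*Step 2. Moment bounds.* Since $|\ln r_k|\le\Lambda$, equation (3) gives $|\phi_k|\le C\Lambda$. By Jensen's inequality, $\bar u^2\le\kappa\sum_kP_ku_k^2$. Therefore

$$\sum_kP_k^*\phi_k^2\le C\sum_k(P_k+P_k^*)(\ln r_k)^2\le C\Lambda J. \tag{14}$$

The last step uses $(r+1)|\ln r|\le(2+|\ln r|)|r-1|$. For $r\ge1$ this is the inequality $\ln r\le r-1$. The case $r<1$ follows by replacing $r$ with $1/r$.

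*Step 3. A fixed parameter.* Let $k_i$ be the alternative chosen in task $i$. Define

$$Z(\omega)=\nabla L_n(\omega)'(\omega^*-\omega)=\frac1n\sum_i\phi_{ik_i}(\omega),\qquad\bar J(\omega)=\frac1n\sum_iJ(P_i(\omega),P_i^*).$$

With $\nu=\sqrt Q-\sqrt{P^*}$, we have $Q-P^*=2\nu\sqrt{P^*}+\nu^2$ and $Q\le2P^*+2\nu^2$, componentwise. Then (13), (14) and the Cauchy–Schwarz inequality give

$$\mathbb EZ\ge c_0\bar J-Ch\sqrt{\Lambda\bar J}-C\Lambda h^2,\qquad\frac1n\sum_i\mathbb E\phi_{ik_i}^2\le C\Lambda\bar J+C\Lambda^2h^2.$$

We now apply Bernstein's inequality (Boucheron et al. 2013, §2.8) in the following form. Suppose that $n$ independent variables are bounded in absolute value by $b$ and have average second moment at most $v$. Then, with probability at least $1-e^{-x}$, their average is at least its expectation minus $\sqrt{2vx/n}+bx/n$.

Absorbing the square roots by the arithmetic–geometric mean inequality, we find that with probability at least $1-e^{-x}$,

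$$Z(\omega)\ge\tfrac12c_0\bar J(\omega)-C\Lambda(h^2+x/n). \tag{15}$$

*Step 4. All parameters.* Use the seminorm

$$\|\dot\omega\|=\max_{i,k}\max\big\{|(X_i\dot\beta)_k-(X_i\dot\beta)_K|,\ |\dot\sigma_k|\big\}.$$

By (1), $\Omega$ has diameter at most $C\Lambda$. By (2), the derivative of $\ln P_{ik}$ in a unit direction is at most $C\Lambda$ in absolute value. The same bound holds for $\alpha_k$, for $u_k$, and for the logarithms of the averaging weights in $\bar u$. Because $|u_k|\le C\Lambda$ and $\Omega$ is convex, both $Z$ and $\bar J$ are $C\Lambda^2$-Lipschitz on $\Omega$.

By the volume bound, $\Omega$ has a net of radius $1/(n\Lambda)$ with at most $(Cn\Lambda^2)^{M+K-1}$ points. Apply (15) at each of them, with

$$x=(M+K-1)\ln(Cn\Lambda^2)+\ln(1/\delta).$$

By the union bound, (15) holds on the whole net with probability at least $1-\delta$. Passing from the net to $\Omega$ costs at most $C\Lambda/n$, which is absorbed into the last term. At a stationary point $\hat\omega$ we have $Z(\hat\omega)\le0$, and the stated bound follows. □
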